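# Capped Fisher Markets with Flexible Capacities: Polylogarithmic Clearing and a Sharp Threshold at Unit Supply Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public spaces can be rationed by posting prices in an artificial currency. Once consumption is capped, however, finding equilibrium prices is PPAD-hard. We study how much of this difficulty remains when capacities are flexible. Our agents have linear utilities with a cap on the utility drawn from each resource type. This class contains all separable piecewise-linear concave (SPLC) utilities.

For $m$ goods with hard capacities, we give a polynomial-time algorithm that assigns every agent an exactly optimal bundle, exceeds no capacity, and fills every positively priced good to an $\Omega(1/\log^2 m)$ fraction of its capacity. The guarantee does not depend on the utilities, the budgets or the number of agents.

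For soft capacities $k_jp_j^{\eta}$ with a fixed rational elasticity $\eta>0$, we locate the boundary of tractability. If $\eta\ge1$, equilibrium prices are unique and approximate equilibria can be found in fully polynomial time. If $\eta<1$, a constant accuracy is PPAD-hard. At the boundary, the cost of crowding is quadratic, like the number of pairwise contacts.

## 1 Introduction

Jalota, Qi, Pavone and Ye [1] proposed a market that keeps public spaces from being either overcrowded or deserted. People receive tokens and buy permits at posted prices. They also face physical constraints, such as visiting a beach at most once a day. The authors describe equilibria as fixed points of a budget-perturbed convex program, and they ask whether such a point can be computed in polynomial time.

The complexity results are discouraging. Equilibrium is PPAD-hard for SPLC utilities [3,4], and even for linear utilities with a cap on each good [5]. It stays hard if demand may differ from supply by any fixed fraction $\varepsilon<1/3$ [7].

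A public authority, however, has more freedom than a seller with a fixed stock. It may admit fewer people than the legal maximum. It may also replace that maximum by a charge that grows with the crowd. This suggests the following question.

> *How much flexibility in the capacities is needed to compute prices at which everyone receives a favourite affordable bundle?*

### 1.1 Our Contributions

We work with the capped linear utilities of Section 2.1. They include all SPLC utilities. They also include the model of [1] when each agent values the acceptable goods within a type equally.

- **Hard capacities.** In polynomial time we find an exact equilibrium after tightening each capacity by a factor of at most $O(\log^2m)$ (Theorem 1).
- **Elastic capacities.** If the capacity of good $j$ is $k_jp_j^\eta$ with $\eta\ge1$, equilibrium prices are unique. An $\varepsilon$-equilibrium takes time polynomial in the input size and $\log(1/\varepsilon)$ for fixed $\eta>1$. For $\eta=1$, the time is polynomial in the input size and $1/\varepsilon$ (Theorem 2).
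- **Sharpness.** For every fixed rational $\eta\in(0,1)$, some constant $\varepsilon$ is PPAD-hard (Theorem 3).

One observation drives these results. Lowering a price by $\delta$ at load $X$ releases about $X\delta$ tokens, which may be spent anywhere. Raising a price by $\delta$ along a capacity curve $s(\cdot)$ creates room worth about $p\,s'(p)\delta$ tokens. Price adjustment therefore makes progress if prices are lowered only at loads below $p\,s'(p)$.

When the elasticity exceeds one, this permits full occupancy. Under a hard capacity, we construct artificial capacity curves that grow logarithmically with the price.

### 1.2 Related Work

The closest work is on approximate clearing with exactly optimal bundles. Deligkas, Fearnley, Hollender and Melissourgos [6] proved hardness for $\varepsilon<1/11$. Goldberg, Hollender and Tyrovolas [7] reached $\varepsilon<1/3$, and they note that no efficient algorithm is known for any constant $\varepsilon<1$.

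In their normalization, Theorem 1 gives $\varepsilon=1-\Omega(1/\log^2m)$. We do not obtain a constant. We know of no earlier polynomial-time guarantee of this kind for general SPLC markets.

Earlier algorithms make other concessions. Devanur and Kannan [8] fix the number of goods or agents. Garg, Tao and Végh [9] clear the market exactly but guarantee only half of each agent's optimal utility. The distributed algorithms of [2] are proved to converge for homogeneous constraints, which excludes caps.

Soft capacities are a form of production. Garg and Vazirani [10] study SPLC production, where equilibrium is PPAD-hard. Tao, Xing and Zheng [11] treat convex production costs for homogeneous or gross substitutes utilities. Capped utilities generally belong to neither class.

Several of our tools are borrowed.

- Holding utilities fixed gives a *Hicksian economy*; see [12].
- Prices that grow exponentially with load come from online packing [13].
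- Successively smaller money scales appear in Orlin's algorithm [14].
- Lemma 3 is a Mendelsohn–Dulmage type argument [15].
- Our reduction uses Pure-Circuit [16] and the inverter agents of [6,7].

Section 2 studies individual demand, and Section 3 analyses one round of price adjustment. Sections 4 and 5 treat hard and soft capacities. Section 6 concludes. Complete proofs are in the Appendix.

## 2 Properties of the Individual Optimization Problem

### 2.1 Modelling Framework

There are $n$ agents and $m$ divisible goods. Agent $i$ has a budget $w_i>0$ and a set $T_i$ of *types*. A type $t$ has a cap $b_t\in(0,\infty]$ and a nonempty finite set of *options*. An option $a$ names a good $j(a)$ and a utility rate $u_a>0$. Each option belongs to one type of one agent, but many options may name the same good. All finite data are rational and written in binary.

At prices $p$, agent $i$ solves the individual optimization problem (**IOP**)

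$$
\begin{aligned}
\max_{x_i\ge0}\quad&\sum_{t\in T_i}\sum_{a\in t}u_ax_a\\
\text{s.t.}\quad&p\cdot x_i:=\sum_{t\in T_i}\sum_{a\in t}p_{j(a)}x_a\le w_i,\\
&\sum_{a\in t}u_ax_a\le b_t\qquad(t\in T_i).
\end{aligned}
$$

These are the Leontief-free utilities of [17]. An SPLC utility has one type, with a single option, for each linear piece of positive slope. The constraint "at most one visit of type $t$" from [1] is the case $u_a=b_t$ for all $a\in t$. A quantity cap shared by goods of different positive values is not covered.

An *allocation* is a vector $x\ge0$ that satisfies all caps. Its *load* on good $j$ is $X_j=\sum_{a:j(a)=j}x_a$. The loads of allocations $h$ and $g$ are written $H$ and $G$. A type is *saturated* if its cap is tight.

For $p>0$ we use the following notation.

- $V_i(p)$ is the value of **IOP**. It is nonincreasing in $p$.
- $e_i(p,U_i)$ is the least cost at which agent $i$ reaches utility $U_i$.
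- $\mathcal H(p,U)$ is the set of allocations that give each agent $i$ utility $U_i$ at that least cost.
- $\mathcal D(p)=\mathcal H(p,V(p))$ is the polytope of *demanded* allocations.

In a demanded allocation, an agent with an unsaturated type spends her whole budget. We put $W=\sum_iw_i$, $w_{\min}=\min_iw_i$ and $\kappa=\max_au_a/\min_au_a$.

### 2.2 Income and Substitution Effects

The first two lemmas say that goods are normal and are net substitutes, in a form that allows for ties.

**Lemma 1.** *Let $p>0$, and let $U\le U'$ be attainable utility vectors. Every allocation in $\mathcal H(p,U)$ lies below one in $\mathcal H(p,U')$. Every allocation in $\mathcal H(p,U')$ lies above one in $\mathcal H(p,U)$. The same holds for each agent separately.*

**Lemma 2.** *Let $p,q>0$, $x\in\mathcal H(p,U)$, $h\in\mathcal H(q,U)$ and $J=\{j:q_j\ne p_j\}$.*

*(a) We have $\sum_{j:q_j>p_j}q_j(H_j-X_j)\le0$.*

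*(b) If $q\ge p$, some $g\in\mathcal H(q,U)$ has $G=H$ on $J$ and $G\ge X$ off $J$.*

*(c) If $q\le p$, some $g\in\mathcal H(q,U)$ has $G=H$ on $J$ and $G\le X$ off $J$.*

The next lemma lets us control overcrowding and underuse with different allocations.

**Lemma 3.** *Let $\ell\le c$. Suppose one allocation in $\mathcal D(p)$ has load at most $c$ and another has load at least $\ell$. Then some allocation in $\mathcal D(p)$ satisfies both bounds.*

The last lemma handles very cheap goods.

**Lemma 4.** *Let $x\in\mathcal D(p)$. There is a nonempty set $Q$ of goods, each priced at most $\kappa^m\min_jp_j$, with the following property. If $\sum_{j\in Q}p_jX_j<w_{\min}$, then every type with an option on $Q$ is saturated by its options on $Q$. The set $Q$ can be found by sorting the prices.*

These lemmas are proved in Appendix A.1.

## 3 A Compensated Social Optimization Problem

### 3.1 Price Adjustment Rounds

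The social problem of [1] perturbs the agents' budgets. We instead hold their utilities fixed. Given prices $p$, a box $0<p^-\le p\le p^+$ and target loads $y$, the compensated social optimization problem (**C-SOP**) is

$$
\max_{p^-\le q\le p^+}\ \sum_i e_i\bigl(q,V_i(p)\bigr)-y\cdot q .
$$

Its objective is the minimum of $q\cdot(H-y)$ over allocations $h$ with utilities $V(p)$. By the minimax theorem, every optimal $q$ has a companion $h\in\mathcal H(q,V(p))$ with

$$
H_j\ge y_j\ \text{ if }q_j>p_j^-,\qquad H_j\le y_j\ \text{ if }q_j<p_j^+. \tag{1}
$$

Let $d\ge0$ be a vector of steps. A *raising round* uses the box $[p,p+d]$, and a *lowering round* uses the box $[p-d,p]$. Both replace $p$ by $q$. Good $j$ takes a *full step* if $|q_j-p_j|=d_j>0$.

**Lemma 5.** *A round can be carried out by one linear program. The common denominator of $q$ divides that of the box times an integer whose length is polynomial in the size of the market.*

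Polynomially many rounds, with steps of polynomial length, therefore need no rounding of prices.

### 3.2 Effect of a Round on Excess and Shortfall

For a vector $c$ of reference loads, define the *excess* and the *shortfall* by

$$
E(p,c)=\min_{x\in\mathcal D(p)}\sum_jp_j(X_j-c_j)^+,\qquad
S(p,c)=\min_{x\in\mathcal D(p)}\sum_jp_j(c_j-X_j)^+ .
$$

**Proposition 1.** *Suppose a round with targets $y$ takes $p$ to $q$. Let $J=\{j:q_j\neq p_j\}$, and let $x,\bar x\in\mathcal D(p)$ be arbitrary.*

*In a raising round, for every $c$ with $c\le y$ on $J$,*

$$E(q,c)\le\sum_{j\in J}q_j(X_j-c_j)+\sum_{j\notin J}p_j(X_j-c_j)^+, \tag{R1}$$

$$S(q,c)\le\sum_{j\notin J}p_j(c_j-X_j)^++(q-p)\cdot\bar X. \tag{R2}$$

*(R3) Some allocation in $\mathcal D(q)$ has load at most $y_j$ whenever $q_j<p_j+d_j$.*

*In a lowering round, let $c\ge y$ on $J$, and put*

$$\Sigma=\sum_{j\in J}p_j(c_j-X_j)+\sum_{j\notin J}p_j(c_j-X_j)^+.$$

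*Then*

$$E(q,c)\le\sum_{j\notin J}p_j(X_j-c_j)^++y\cdot(p-q), \tag{L1}$$

$$S(q,c)\le\Sigma-(c-y)\cdot(p-q),\qquad p_j(c_j-y_j)\le\Sigma\quad(j\in J). \tag{L2}$$

*(L3) Some allocation in $\mathcal D(q)$ has load at least $y_j$ whenever $q_j>p_j-d_j$.*

*Proof (Sketch).* At fixed utilities, Lemma 2 shows that substitution only relocates excess or shortfall. Lemma 1 then restores the true budgets. The resulting error is at most the change in the cost of the bundles.

Lemma 5 and Proposition 1 are proved in Appendix A.2.

## 4 A Price Adjustment Scheme for Hard Capacities

### 4.1 The Occupancy Guarantee

**Theorem 1.** *Consider a market as in Section 2.1, with capacities $\bar s_j>0$. A deterministic polynomial-time algorithm finds prices $p\ge0$ and an allocation $x$ such that*

1. *every $x_i$ is optimal for **IOP** at $p$;*
2. *$X_j\le\bar s_j$ for every good;*
3. *$X_j\ge\bar s_j/R$ whenever $p_j>0$, where $R=2^{18}\lceil\log_2(2m)\rceil^2$.*

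The outcome is an exact equilibrium once each priced good's capacity is tightened to its load. Satiated agents may keep tokens, and free goods may be left over. By [7], guaranteeing any constant $R<2$ is PPAD-hard. We have not optimized our constant.

### 4.2 The Algorithm

Set

$$\rho=256\lceil\log_2(2m)\rceil,\qquad\theta=\frac1{4\rho},\qquad\Gamma=32\rho^2m,$$

so that $R=\rho/\theta$. Change units so that every capacity equals $\rho$.

Each good has a price $p_j$, a working capacity $c_j$ and a level $\ell_j$. It is either *young* or *old*. Initially the price floor is $\varphi=W$, and every good is young, with $p_j=W$ and $c_j=\ell_j=1$.

**Algorithm 1 (one epoch).** Put $\varphi'=\varphi/\Gamma$ and $\delta=\varphi'/(20m)$. Put $\tau_j=2\theta$ for young goods and $\tau_j=(\ell_j+\theta)/2$ for old goods.

1. Run a raising round with $d_j=\delta$ and $y_j=c_j+9\delta/p_j$. Add $9(q_j-p_j)/p_j$ to $c_j$. Repeat until a round has no full step.
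2. Run one lowering round with $d_j=\min\{\delta,p_j-\varphi'\}$. Use $y_j=1$ if $p_j\le\varphi$, and $y_j=\tau_j$ otherwise. Reset $c_j$ to $1$ for every good whose price fell.
3. If some price fell by $\delta$, return to Step 1.
4. Set $\ell=y$, using the targets of the last lowering round. Goods with $\ell_j=1$ are now young, and the others are old. Replace $\varphi$ by $\varphi'$.

*Proof of Theorem 1 (Sketch).* Price rises consume excess, which is replenished only by price falls. Rises also create shortfall, up to $\rho$ times their size, and this shortfall could start a cascade of further falls. The reduced targets $\tau_j=O(1/\rho)$ stop the cascade.

As a result, all rises in an epoch sum to at most $m\varphi/2$. Between resets, a price therefore grows by a factor of only $\mathrm{poly}(m)$, so working capacities remain $O(\log m)$. Old goods are too expensive for later epochs to empty them. When the floor is small enough, Lemma 4 identifies goods that can be made free.

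The full proof is in Appendix A.3.

## 5 Soft Capacities and the Cost of Crowding

Now suppose that the capacity of good $j$ at price $p_j$ is

$$s_j(p_j)=k_jp_j^{\eta},\qquad k_j>0 .$$

Equivalently, the price equals the marginal value of a crowding cost proportional to $X_j^{1+1/\eta}$. We assume that every good is named by some option.

**Definition 1.** An *$\varepsilon$-equilibrium* consists of prices $p>0$ and an allocation $x\in\mathcal D(p)$ with $|X_j-s_j(p_j)|\le\varepsilon s_j(p_j)$ for every $j$. An *equilibrium* is a $0$-equilibrium.

### 5.1 Elastic Capacities Are Tractable

**Theorem 2.** *Fix a rational $\eta\ge1$. Every market as in Section 2.1 with these soft capacities has an equilibrium, and its equilibrium prices are unique. An $\varepsilon$-equilibrium can be computed in time polynomial in the input size and in*

- *$\log(1/\varepsilon)$, if $\eta>1$;*
- *$1/\varepsilon$, if $\eta=1$.*

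*Proof (Sketch).* Use the capacity curves as targets. Moving a price by $\delta$ removes about $\eta s_j\delta$ from one of $E$ and $S$, and adds at most about $s_j\delta$ to the other. Their sum therefore falls when $\eta>1$. The case $\eta=1$ follows by perturbing $\eta$.

### 5.2 Inelastic Capacities Are Hard

**Theorem 3.** *For every rational $\eta\in(0,1)$ there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium is PPAD-hard. This holds even if each agent values only one capped good and at most one uncapped good.*

*Proof (Sketch).* An agent buys a fixed amount of one good and spends the remainder on another. When such fixed purchases make up almost all of a good's load, one extra token spent on that good costs these agents about $1/\eta$ tokens. For $\eta<1$ this amplifies signals, which lets the market simulate a circuit.

Theorems 2 and 3 are proved in Appendices A.4 and A.5.

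## 6 Conclusions and Future Work

For capped linear utilities, exact individual optimality can be computed together with polylogarithmic occupancy under any hard capacities. With crowding costs $X^\gamma$ for a fixed rational $\gamma>1$, a fully polynomial approximation scheme exists precisely when $\gamma\le2$, unless PPAD problems are solvable in polynomial time.

Three questions remain open.

- Can the factor $O(\log^2m)$ be made constant?
- Is time polynomial in $\log(1/\varepsilon)$ possible at $\eta=1$?
- What can be guaranteed when a quantity cap is shared by goods of different values? Lemma 1 fails there, because a richer agent may abandon a cheaper good.

## References

1. D. Jalota, Q. Qi, M. Pavone, Y. Ye. Markets for efficient public good allocation with social distancing. arXiv:2005.10765.
2. D. Jalota, M. Pavone, Q. Qi, Y. Ye. Fisher markets with linear constraints: equilibrium properties and efficient distributed algorithms. arXiv:2106.10412.
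3. X. Chen, S.-H. Teng. Spending is not easier than trading. ISAAC 2009.
4. V. Vazirani, M. Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. J. ACM, 2011.
5. X. Bei, J. Garg, M. Hoefer, K. Mehlhorn. Computing equilibria in markets with budget-additive utilities. arXiv:1603.07210.
6. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Constant inapproximability for Fisher markets. EC 2024; arXiv:2605.10802.
7. P. Goldberg, A. Hollender, G. Tyrovolas. Strengthening the constant inapproximability of Fisher markets. arXiv:2612.38021.
8. N. Devanur, R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. FOCS 2008.
9. J. Garg, Y. Tao, L. Végh. Approximating competitive equilibrium by Nash welfare. arXiv:2402.09994.
10. J. Garg, V. Vazirani. On computability of equilibria in markets with production. arXiv:1308.5272.
11. Y. Tao, Y. Xing, W. Zheng. Unifying Fisher market equilibria and Lindahl equilibria through joint production. arXiv:2612.50391.
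12. E. Baldwin, R. Jagadeesan, P. Klemperer, A. Teytelboym. The equilibrium existence duality. J. Political Economy, 2023.
13. B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS 1993.
14. J. Orlin. Improved algorithms for computing Fisher's market clearing prices. STOC 2010.
15. N. Mendelsohn, A. Dulmage. Some generalizations of the problem of distinct representatives. Canadian J. Mathematics, 1958.
16. A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. J. ACM, 2024.
17. J. Garg, R. Mehta, V. Vazirani. Dichotomies in equilibrium computation, and complementary pivot algorithms for a new class of non-separable utility functions. STOC 2014.

## Appendix

### A.1 Proofs of Lemmas 1–4

Write $\pi_a(p)=p_{j(a)}/u_a$ for the cost of one unit of utility from option $a$.

**Proof of Lemma 1.** Define the cost of a type as the least $\pi_a$ among its options. As in fractional knapsack, a bundle is cheapest for its utility exactly when two conditions hold. Each type uses only its cheapest options, and no type is used while a strictly cheaper type is unsaturated.

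Both conditions survive adding utility through a cheapest option of a cheapest unsaturated type. They also survive removing utility from a most expensive used type. ∎

**Exchanges.** Let $x\in\mathcal H(p,U)$ and $h\in\mathcal H(q,U)$. An *exchange* $a\to a'$ moves some of one agent's utility from option $a$ to option $a'$. We decompose $h-x$ into exchanges as follows.

Within each type, match utility decreases with utility increases as far as possible. The remaining changes in a type all have one sign. They sum to zero over the agent's types, so they can be matched across types.

Every option, and every type total, is then moved in only one direction. Hence applying arbitrary fractions of the exchanges to $x$ gives an allocation. In particular, we may apply one exchange to $x$ or undo one from $h$. Since $x$ and $h$ are cheapest, every exchange satisfies

$$
\pi_{a'}(p)\ge\pi_a(p),\qquad \pi_{a'}(q)\le\pi_a(q),\qquad\text{and so}\qquad
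\frac{q_{j(a')}}{p_{j(a')}}\le\frac{q_{j(a)}}{p_{j(a)}}. \tag{2}
$$

**Proof of Lemma 2.** (a) By (2), an exchange ending in $\{j:q_j>p_j\}$ also starts there, and it does not increase cost at $q$. Thus no exchange increases the spending on this set at prices $q$.

For (b) and (c), an exchange with both ends off $J$ is cost-neutral by (2). Undo all such exchanges from $h$. This gives $g\in\mathcal H(q,U)$ with $G=H$ on $J$.

If $q\ge p$, then (2) forbids an exchange from outside $J$ into $J$, so $G\ge X$ off $J$. If $q\le p$, it forbids an exchange from $J$ to outside $J$, so $G\le X$ off $J$. ∎

**Proof of Lemma 3.** Take $x,h\in\mathcal D(p)$ with $X\le c$ and $H\ge\ell$. All exchanges from $x$ to $h$ are cost-neutral. Each therefore moves a sum of money between goods, and every partial application lies in $\mathcal D(p)$.

Among partial applications $g$ with $G\le c$, choose one that maximizes $\sum_jp_j\min\{G_j,\ell_j\}$. Suppose $G_j<\ell_j$. The unapplied parts of the exchanges form a money flow with net inflow at $j$. This flow contains a path to $j$ from a good $k$ with net outflow, and that good has $G_k>H_k\ge\ell_k$. Sending a little money along the path preserves $G\le c$ and increases the objective. This is a contradiction. ∎

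**Proof of Lemma 4.** Sort the prices increasingly. Let $Q$ contain the goods before the first consecutive ratio exceeding $\kappa$, or all goods if there is no such ratio. Prices in $Q$ satisfy the stated bound. Every option on $Q$ has strictly smaller $\pi_a$ than every option off $Q$.

Suppose type $t$ has an option $a$ on $Q$ but is not saturated by its options on $Q$. If $t$ uses an option off $Q$, moving utility from that option to $a$ saves money, which is impossible. So $t$ is unsaturated.

The same move now shows that its owner uses no option off $Q$ in any type. She thus spends less than $w_{\min}$ while having an unsaturated type. This is a contradiction. ∎

### A.2 Proofs of Lemma 5 and Proposition 1

**Proof of Lemma 5.** By linear programming duality,

$$
e_i(q,U_i)=\max\Bigl\{\beta_iU_i-\sum_{t\in T_i}b_t\mu_t\ :\ u_a(\beta_i-\mu_t)\le q_{j(a)}\ \ (a\in t\in T_i),\quad \beta_i,\mu_t\ge0\Bigr\},
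$$

where $\mu_t$ is omitted if $b_t=\infty$. Substituting this expression makes **C-SOP** a linear program in $(q,\beta,\mu)$ over a pointed polyhedron.

After clearing denominators, its integer constraint matrix depends only on the options and their rates. Its right-hand sides are zeros and endpoints of the box. Choose an optimal vertex and apply Cramer's rule. ∎

**Proof of Proposition 1.** Let $h$ be as in (1).

*Raising round.* Here $V(q)\le V(p)$. By Lemma 1, some demanded allocation at $q$ lies below $h$. This gives (R3).

Apply Lemma 2(b) to $x$ and $h$ to obtain $g$. Then $G\ge y\ge c$ on $J$, and $G\ge X$ off $J$. Choose $x'\in\mathcal D(q)$ with $x'\le g$. Its excess is at most

$$\sum_{j\in J}q_j(G_j-c_j)+\sum_{j\notin J}p_j(X_j-c_j)^++\sum_{j\notin J}p_j(G_j-X_j).$$

Since $q\cdot G\le q\cdot X$, the last sum is at most $\sum_{j\in J}q_j(X_j-G_j)$. This proves (R1).

The shortfall of $g$ at $q$ is at most $\sum_{j\notin J}p_j(c_j-X_j)^+$. Passing to $x'$ adds at most $\sum_iq\cdot(g_i-x'_i)$.

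If $x'_i\ne g_i$, agent $i$ has an unsaturated type at $q$. Hence $q\cdot x'_i=w_i\ge p\cdot\bar x_i$. Also $q\cdot g_i\le q\cdot\bar x_i$. So for every agent, $q\cdot(g_i-x'_i)\le(q-p)\cdot\bar x_i$. This proves (R2).

*Lowering round.* Here $V(q)\ge V(p)$. Some demanded allocation at $q$ lies above $h$, which gives (L3).

Lemma 2(c) gives $g$ with $G\le y\le c$ on $J$ and $G\le X$ off $J$. Choose $x'\in\mathcal D(q)$ with $x'\ge g$.

If $x'_i\ne g_i$, agent $i$ had an unsaturated type at $p$, so $w_i=p\cdot x_i\le p\cdot g_i$. Thus $q\cdot(x'_i-g_i)\le(p-q)\cdot g_i$ for every agent. These amounts sum to at most $y\cdot(p-q)$. Adding the excess of $g$ proves (L1).

Finally, the shortfall of $g$, valued at the old prices $p$, is at most

$$\sum_{j\in J}p_j(c_j-G_j)+\sum_{j\notin J}p_j(c_j-X_j)^++\sum_{j\notin J}p_j(X_j-G_j).$$

This is at most $\Sigma$, because $p\cdot X\le p\cdot G$. Each $j\in J$ contributes at least $p_j(c_j-y_j)$ to that shortfall. Revaluing it at $q$ removes at least $(c-y)\cdot(p-q)$, and passing to $x'$ cannot increase it. This proves (L2). ∎

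### A.3 Proof of Theorem 1

We show that every epoch begins with the following invariants.

- **(I1)** Every $p_j\ge\varphi$, and $E(p,c)\le\varphi$.
- **(I2)** Young goods have $\ell_j=1$. Old goods have $\theta<\ell_j\le2\theta$ and $p_j(\ell_j-\theta)\ge\theta\Gamma\varphi/2$.
- **(I3)** Some demanded allocation has $X_j\ge\ell_j$ whenever $p_j>\varphi$.

They hold initially, since no load exceeds $1$ when all prices equal $W$. By (I2), old goods have $p_j\ge\Gamma\varphi/2>\varphi$. By (I3), $S(p,\ell)\le m\varphi$. Below, $E$ means $E(p,c)$ and $S$ means $S(p,\ell)$.

**Step 1: excess.** Suppose $E\le\min_jp_j$ before a raising round. An allocation attaining $E$ then satisfies

$$X_j\le c_j+1\qquad\text{for every }j. \tag{3}$$

Apply (R1) to this allocation and the updated working capacities, which are at most $y$. The term for $j\in J$ is at most

$$p_j(X_j-c_j)^++(q_j-p_j)-9(q_j-p_j).$$

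So $E$ falls by at least $8\sum_j(q_j-p_j)$.

After a raising round with no full step, (R3) and $q_j\le2p_j$ give $E\le18m\delta$. By (L1), the next lowering round adds at most $y\cdot(p-q)\le m\delta$. This includes the effect of the resets, because $y_j\le1$. Thus $E\le19m\delta\le\varphi'$ after each lowering round.

Prices never fall below $\varphi'$. Together with (I1), this establishes $E\le\min_jp_j$ before every raising round.

**Step 2: total price movement.** At any time in the epoch, define:

- $A$, the sum of all price rises so far in the epoch;
- $D_1$, the sum of its price falls made with target $1$;
- $D_2$, the sum of its other price falls.

We prove by induction over all rounds of all epochs that

$$
A\le m\varphi/2,\qquad S\le\rho m\varphi,\qquad c_j\le\rho-1,\qquad\text{and no old good's price falls.} \tag{4}
$$

Assume this holds before the current round.

If it is a lowering round, then $y\le\ell$, because old goods still have $p_j>\varphi$. Apply (L2) with reference loads $\ell$ and an allocation attaining $S$, so that $\Sigma\le S$. An old good satisfies

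$$p_j(\ell_j-\tau_j)=\tfrac12p_j(\ell_j-\theta)\ge\theta\Gamma\varphi/4=2\rho m\varphi>S.$$

By the second part of (L2), its price does not fall. Every fall counted in $D_2$ therefore belongs to a young good, for which $\ell_j-y_j=1-2\theta\ge1/2$.

If it is a raising round, then $\ell\le1\le y$. By (R2) and (3), $S$ increases by at most $\rho\sum_j(q_j-p_j)$.

Summing these changes through the current round gives

$$S+D_2/2\le m\varphi+\rho A. \tag{5}$$

The quantity $\sum_j\min\{p_j,\varphi\}$ starts at $m\varphi$ and stays positive. It loses every fall counted in $D_1$ and gains at most $A$. Hence

$$D_1\le m\varphi+A. \tag{6}$$

Step 1 and $E\ge0$ give $8A\le\varphi+D_1+2\theta D_2$. By (5) and $\theta=1/(4\rho)$, we have $2\theta D_2\le m\varphi+A$. Therefore

$$8A\le3m\varphi+2A.$$

So $A\le m\varphi/2$, and (5) gives $S\le\rho m\varphi$.

It remains to bound $c_j$. Consider its last reset, or the start of the algorithm if there was none. Let $\hat p_j$ be the price just after that moment, and let $\hat\varphi$ be the floor at the start of that epoch. Then $\hat p_j\ge\hat\varphi/\Gamma$.

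Since then the price has not fallen. Its total rise is at most $\sum_{k\ge0}m\hat\varphi\Gamma^{-k}/2\le m\hat\varphi$. Thus

$$p_j/\hat p_j\le1+m\Gamma\le64\rho^2m^2.$$

Each relative rise $z$ lies in $[0,1]$, where $z\le\log_2(1+z)$. Consequently

$$c_j\le1+9\log_2(p_j/\hat p_j)\le55+18\log_2\rho+18\log_2m\le\rho-1 .$$

This completes the induction.

**Step 3: end of the epoch.** By (4)–(6), the total price movement is $O(\rho m\varphi)$. Every repetition of a loop in Algorithm 1 requires a movement of $\delta$. The epoch therefore ends after $O(\rho^3m^3)$ rounds.

We check the invariants for the floor $\varphi'$. Step 1 gives (I1).

In the last lowering round no price fell by $\delta$. So $q_j>\varphi'$ implies $q_j>p_j-d_j$, and (L3) gives (I3).

A newly old good has level $2\theta$ and price at least $\varphi-\delta\ge\Gamma\varphi'/2$, so it satisfies (I2). For a previously old good, $\ell_j-\theta$ is halved, the price has not fallen, and the floor is divided by $\Gamma\ge2$. So it also satisfies (I2).

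**Step 4: output.** Run epochs until the floor satisfies $\rho m\kappa^m\varphi<w_{\min}$. This takes polynomially many epochs. By Lemma 5 all prices have polynomial length. So do the working capacities, which are sums of polynomially many rationals of polynomial length.

By (I1) and (4), some demanded allocation has all loads at most $\rho$. By (I2) and (I3), some demanded allocation has load at least $\theta$ on every good above the floor. Lemma 3 and linear programming give one allocation $x$ with both properties. If no price equals the floor, output $(p,x)$.

Otherwise take the set $Q$ of Lemma 4. Spending on it is at most $\rho m\kappa^m\varphi<w_{\min}$. Hence every type with an option on $Q$ is saturated within $Q$. Give the goods of $Q$ price zero and keep the allocations of those types. Delete these goods and types, and restart on the remaining market.

The deleted types yield their maximum utility at no cost, and the remaining types have no option on $Q$. An optimal bundle in the remaining market therefore extends to an optimal bundle in the original one. There are at most $m$ restarts. ∎

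### A.4 Proof of Theorem 2

For prices $0<z<z'$, we have $(z'/z)^\eta-1>\eta\ln(z'/z)\ge\eta(1-z/z')$. Thus

$$z'\bigl(s_j(z')-s_j(z)\bigr)>\eta\,(z'-z)\,s_j(z). \tag{7}$$

Write $r_j=p_js_j(p_j)$. We may assume $\varepsilon\le1/2$.

**Price bounds.** Suppose some demanded allocation has $X\le2s(p)$. We claim that $\min_jp_j\ge e^{-M}$, for a computable integer $M$ that is polynomial in the input size.

Otherwise, for $M$ large enough, the set $Q$ of Lemma 4 receives spending below $w_{\min}$. Its total load is also too small to saturate any type, since $s_j(p_j)\le k_jp_j$ for $p_j\le1$. Some type has an option on $Q$, so this contradicts Lemma 4.

In an $\varepsilon$-equilibrium we also have $r_j\le2W$. After enlarging $M$, its prices satisfy $|\ln p_j|\le M$. One value of $M$ works for all $\eta\in[1,2]$. Let $r_{\min}$ be a positive rational of polynomial length below every $k_je^{-(1+\eta)M}$.

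**The algorithm for $\eta>1$.** Put

$$\gamma=\min\{1,\eta-1\},\qquad B=4\eta+2,\qquad N=\lceil8m(B+1)/\gamma\rceil .$$

Here $E$ and $S$ mean $E(p,s(p))$ and $S(p,s(p))$. The algorithm has a money scale $\Delta$ and maintains

$$r_j\ge N\Delta\ \text{ for all }j,\qquad E\le2m(B+1)\Delta. \tag{8}$$

Start with $\Delta=W$ and rational prices satisfying $N\Delta\le r_j\le2N\Delta$. Then $E=0$ and $S\le2mN\Delta$.

In each round, choose $d_j$ to be a power of two with $\Delta/4\le d_js_j(p_j)\le\Delta$. In a lowering round, some goods *rest* and have $d_j=0$ instead. Every good with $r_j\le2N\Delta$ rests, and no good with $r_j>4N\Delta$ does. Choose rational targets with

$$
\begin{aligned}
0&\le y_j-s_j(p_j+d_j)\le\Delta/p_j&&\text{in a raising round},\\
0&\le s_j(p_j-d_j)-y_j\le\Delta/p_j&&\text{in a lowering round}.
\end{aligned}
$$

The slack in these choices lets us evaluate powers with polynomially many bits.

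By (8), $d_j/p_j\le1/N$. Within the box, $p_j$, $s_j$ and $r_j$ therefore change by a factor of at most two. This preserves $r_j\ge N\Delta$. The mean value theorem also gives

$$q_j\,|y_j-s_j(q_j)|\le B\Delta. \tag{9}$$

A *phase* runs raising rounds until one has no full step, and then runs one lowering round. It repeats this until the lowering round has no full step. Then $\Delta$ is halved.

**Progress.** By (8), an allocation attaining $E$ has $X\le(1+\gamma/4)s(p)$.

For a raising round, put $\sigma=\sum_js_j(p_j)(q_j-p_j)$. Apply (R1) and (R2) with $c=s(q)$, and use (7). This gives

$$E_{\rm new}\le E-(\eta-\gamma/4)\sigma,\qquad S_{\rm new}\le S+(1+\gamma/4)\sigma .$$

For a lowering round, put $\sigma=\sum_js_j(q_j)(p_j-q_j)$. Then (L1), (L2) and (7) give

$$E_{\rm new}\le E+\sigma,\qquad S_{\rm new}\le S-\eta\sigma .$$

So $E+S$ never increases. It falls by at least $\gamma\Delta/8$ in a round with a full step.

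Raising rounds do not increase $E$. After one with no full step, (R3) and (9) give $E\le mB\Delta$. The following lowering round adds at most $m\Delta$. Hence (8) is maintained, including when $\Delta$ is halved.

At the end of a phase, (L3) and (9) bound the shortfall of each non-resting good by $B\Delta$. A resting good contributes at most $4N\Delta$. Therefore

$$E+S\le5mN\Delta. \tag{10}$$

Each phase thus starts with $E+S\le10mN\Delta$ and has $O(mN/\gamma)$ rounds. Since $r_j\le S+W$, prices stay bounded, and Lemma 5 controls their length.

Stop at the end of the first phase with $5mN\Delta\le\varepsilon r_{\min}/2$. The price bounds give $r_j\ge r_{\min}$. By (10), one demanded allocation has load at most $(1+\varepsilon/2)s(p)$, and another has load at least $(1-\varepsilon/2)s(p)$. Lemma 3, with slightly wider rational bounds, gives an $\varepsilon$-equilibrium by linear programming.

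For bounded $\eta$, the running time is polynomial in the input size, $\log(1/\varepsilon)$ and $1/\gamma$.

**The case $\eta=1$.** Run the algorithm with elasticity $\eta'=1+\varepsilon/(8M)$ and accuracy $\varepsilon/4$. Its output satisfies $e^{-\varepsilon/8}\le p_j^{\eta'-1}\le e^{\varepsilon/8}$. It is therefore an $\varepsilon$-equilibrium for elasticity one.

**Existence.** The $\varepsilon$-equilibria lie in a compact set of positive prices and bounded allocations. The correspondence $\mathcal D$ has a closed graph at positive prices. Letting $\varepsilon\to0$ gives an equilibrium.

**Uniqueness.** Let $(p,x)$ and $(q,x')$ be equilibria. By Lemma 1, choose $h\in\mathcal H(q,V(p))$ so that each $h_i$ lies above or below $x'_i$.

If $V_i(q)\le V_i(p)$, then $x'_i\le h_i$. Otherwise $h_i\le x'_i$ and $w_i=p\cdot x_i\le p\cdot h_i$, so

$$q\cdot(x'_i-h_i)\le(p-q)\cdot h_i\le(p-q)^+\cdot x'_i .$$

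Together with Lemma 2(a), this yields

$$\sum_{j:q_j>p_j}q_j(X'_j-X_j)\le\sum_j(p_j-q_j)^+X'_j .$$

Add the same inequality with the two equilibria interchanged. With $z_j=\min\{p_j,q_j\}$ and $z'_j=\max\{p_j,q_j\}$, we obtain

$$\sum_jz'_j\bigl(s_j(z'_j)-s_j(z_j)\bigr)\le\sum_j(z'_j-z_j)s_j(z_j).$$

For $\eta\ge1$, this contradicts (7) unless $p=q$. ∎

### A.5 Proof of Theorem 3

A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ that satisfy gates of two kinds.

- A NAND gate outputs $1$ if either input is $0$. It outputs $0$ if both inputs are $1$.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The problem is PPAD-complete even when every variable is the output of exactly one gate and an input of exactly one gate ([16]; see [7, Theorem 1]).

**Step 1: a system of inverters.** We construct equations in nonnegative variables of the form

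$$z_v=\Bigl(1-\sum_u\alpha_{vu}z_u\Bigr)^+,\qquad\alpha_{vu}\ge0,\qquad\sum_u\alpha_{vu}\le4. \tag{11}$$

Read $z\le0.1$ as $0$, $z\ge0.9$ as $1$, and other values as $\bot$. The function

$$f_{a,b}(z)=\Bigl(1-\tfrac b{b-a}\,(1-z/b)^+\Bigr)^+$$

equals $0$ for $z\le a$ and $1$ for $z\ge b$. Implement PURIFY by $f_{0.2,\,0.4}(z)$ and $f_{0.6,\,0.8}(z)$. Implement NAND by $(1-f_{1.2,\,1.6}(z+z'))^+$.

Each output uses at most three equations of the form (11). If every equation holds within $0.01$, then all variables are at most $1.01$, and each gate output is within $0.06$ of its formula. All gates are then satisfied. Each variable appears on at most two right-hand sides.

Choose an integer $T$ with $\eta^{-2T}\ge8$. Route each right-hand occurrence of a variable through its own chain of $2T$ equations $z'=(1-z)^+$. An exact chain computes $\min\{z,1\}$. So if the enlarged system holds within $\zeta$, the original system holds within $(8T+5)\zeta$. Fix $\zeta=0.01/(8T+5)$.

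Give the $l$-th variable of each chain the weight $k=\eta^{1-l}/2$. Give all other variables the weight $k=1$. In the enlarged system,

$$\eta\sum_vk_v\alpha_{vu}\le k_u\qquad\text{for every }u. \tag{12}$$

For a variable outside the chains, the left side is at most $\eta$. Inside a chain, equality holds. At the end of a chain, (12) follows from $4\eta\le\eta^{1-2T}/2$.

**Step 2: the market.** Let $\omega\in(0,\eta/2]$ be a small rational constant, and put $\varepsilon=\omega^2$. Each variable $v$ becomes a good with capacity $k_vp_v^\eta$.

A *reader* of good $u$ with mass $\lambda$ has budget $\lambda(1+\omega)$. She values up to $\lambda$ units of $u$ at $50$ per unit.

For each $\alpha_{vu}>0$, create a reader of $u$ with mass $\eta k_v\alpha_{vu}$. She also values good $v$ at $1$ per unit, without a cap. If necessary, add one reader of $u$ who values nothing else, so that the readers of $u$ have total mass exactly $k_u$. This is possible by (12).

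**Step 3: decoding.** Consider an $\varepsilon$-equilibrium. The agents who value good $v$ have total budget at most $5k_v(1+\omega)\le10k_v$. Hence $p_v^{1+\eta}\le20$, and so $p_v\le20$.

The readers of a cheapest good buy that good first. If its price $p_v$ is at most $1$, they buy $k_v$ units, which forces $(1+\varepsilon)p_v^\eta\ge1$. All prices are therefore at least

$$1-\varepsilon/\eta\ge1-\omega/2\ge1/2 .$$

Price ratios are thus at most $40$, so every reader buys her capped good first.

Define

$$z_u=(1+\omega-p_u)^+/\omega,\qquad\sigma_v=\sum_u\alpha_{vu}z_u .$$

A reader of $u$ with mass $\lambda$ spends $\lambda\min\{p_u,1+\omega\}$ on $u$. She spends $\lambda\omega z_u$ on her second good, if she has one. Approximate clearing of good $v$ therefore gives

$$p_v^{1+\eta}-\min\{p_v,1+\omega\}=\eta\omega\sigma_v+O(\omega^2), \tag{13}$$

where implied constants depend only on $\eta$.

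If $p_v\le1+\omega$, then $|p_v-1|\le\omega$, and the left side of (13) is $\eta(p_v-1)+O(\omega^2)$. Hence $z_v=1-\sigma_v+O(\omega)$. Since $z_v\ge0$, this gives $z_v=(1-\sigma_v)^++O(\omega)$.

If $p_v>1+\omega$, then $z_v=0$. The left side of (13) is at least $(1+\omega)^{1+\eta}-(1+\omega)\ge\eta\omega$. Hence $\sigma_v\ge1-O(\omega)$, and again $z_v=(1-\sigma_v)^++O(\omega)$.

Choose $\omega$, depending only on $\eta$, so that these errors are at most $\zeta$. By Step 1, every $\varepsilon$-equilibrium then yields a solution of the Pure-Circuit instance. The construction and the decoding take polynomial time. ∎
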